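\documentclass[a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}

\begin{document}

\mainmatter

\title{Simpler Algorithms for Multiple Sink Location Problems
in Dynamic Path Networks with Uniform Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We revisit the placement of $k$ sinks on a dynamic path network with $n$ vertices and uniform edge capacity,
in the continuous model where the whole supply of a vertex goes to one sink.
Higashikawa, Golin and Katoh showed that the minimax problem is solvable in $O(kn)$ time
and the minisum problem in $O(n^2 \cdot \min\{k, 2^{\sqrt{\log k \log\log n}}\})$ time.
We give short, self-contained proofs of both bounds, using no data structure other than static arrays.
For the minimax problem, storing maxima over buckets of about $\sqrt{n/k}$ vertices lets a greedy test run in $O(\sqrt{kn})$ time,
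and parametric search squares this to $O(kn)$.
For the minisum problem, one table of prefix sums and divide and conquer give $O(n^2 + kn\log n)$ time,
which is within the stated bound for every $k \le n$.
Faster algorithms are known for both problems; our aim is the simplicity of the proofs.
\end{abstract}

\section{Introduction}
When people living along a coastal road must flee from a tsunami,
the time they need depends on how crowded the road becomes as well as on how far away the shelters are.
A planner who can build $k$ shelters has to take both into account when choosing their sites and the stretch of road that each one serves.

The usual model is a {\it dynamic network}, due to Ford and Fulkerson~\cite{ff58}:
vertices hold supplies, and an edge has a length and a capacity bounding the rate at which supply may enter it.
In the continuous model, supply is a fluid, and the cost of an infinitesimal {\it unit} of it is the time at which it reaches a sink.
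The {\it minimax} and {\it minisum $k$-sink location problems} ask for $k$ sinks minimizing the largest cost and the total cost, respectively.
All bounds quoted below concern paths with $n$ vertices and uniform capacity, with each vertex sending its whole supply to one sink.

Higashikawa et al.~\cite{hgk14} solved the minimax problem in $O(kn)$ time.
Their dynamic program relies on the monotonicity of optimal dividers and of optimal 1-sinks, and on two data structures with amortized updates.
Bhattacharya et al.~\cite{bghkk16} obtained $O(n + k^2\log^2 n)$ time from a greedy test implemented on a balanced tree.
This bound is $O(kn)$ only when $k = O(n/\log^2 n)$.
Larger $k$ is covered by their second algorithm, which takes $O(n\log n)$ time
and combines a 1-sink routine with the sorted matrix search of Frederickson and Johnson~\cite{fj83}.
For the minisum problem, the bound $O(n^2 \cdot \min\{k, 2^{\sqrt{\log k\log\log n}}\})$ of~\cite{hgk14}
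comes from a linear time 1-sink algorithm, a Monge inequality for optimal 1-sink costs, and Schieber's $k$-link path algorithm~\cite{s98}.
With more elaborate data structures, Benkoczi et al.~\cite{bbhkk18} reached $O(kn\log^3 n)$ time,
and Higashikawa et al.~\cite{hktw20} reached $n^{1+o(1)}$ time for all $k$.

In this paper, we prove both bounds of~\cite{hgk14} from first principles, for all $k \le n$ and with sinks allowed anywhere on the path.
No outside theorem is invoked.
The main observation is that $kn = (\sqrt{kn})^2$.
The most basic form of Megiddo's parametric search~\cite{m79} squares the running time of a test,
so an $O(\sqrt{kn})$ time test is enough, and a left-to-right scan that skips buckets is already that fast.
This dispenses with the dynamic program and amortized structures of~\cite{hgk14},
with the tree and matrix search of~\cite{bghkk16}, and with 1-sink algorithms altogether.
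For the minisum problem, we charge each vertex a cost that depends only on its own sink and tabulate these costs.
Ordinary divide and conquer then takes the place of Schieber's algorithm.

The individual tools are known.
The greedy test is that of~\cite{bghkk16} (see also~\cite{aaghks16}), which is the closest earlier work and also uses parametric search.
Speeding up a greedy scan by equal-sized buckets is a device from chain partitioning~\cite{hnc92}.
The completion time formula goes back to Kamiyama et al.~\cite{kkt06},
and its unit-by-unit form, with the resulting monotonicity in the sink, appears in~\cite{hktw20}.
Our minisum recursion is the one of Hassin and Tamir~\cite{ht91} for medians on a line, which was applied to sinks in~\cite{bbhkk18}.

\section{Minimax $k$-sink location problem}
\label{sec:minimax}

\subsection{Preliminaries}

\subsubsection{Model definition:}
We identify the path with a real interval $[v_1, v_n]$ and its vertices with points $v_1 < \cdots < v_n$, where $n \ge 2$.
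Vertex $v_h$ holds supply $w_h > 0$.
Supply enters an edge at rate at most $c > 0$ and needs time $\tau > 0$ per unit distance.
A sink absorbs at once whatever reaches it, including any supply that starts there,
and a sink inside an edge splits it into two edges.
Multiplying all $v_h$ by $\tau$ and dividing all $w_h$ by $c$, we may assume $\tau = c = 1$:
all times are preserved and total costs are divided by $c$.
As usual, arithmetic operations and comparisons take $O(1)$ time. Logarithms are to base 2.

\subsubsection{Problem definition:}
Let $1 \le k \le n$.
As in~\cite{hgk14}, a {\it solution} consists of dividers $0 = d_0 < d_1 < \cdots < d_k = n$
and a sink $x_p$ in each {\it block} $[v_{d_{p-1}+1}, v_{d_p}]$, which receives all supply of that block.
We seek a solution for which the maximum cost (in this section) or the total cost (in Section~\ref{sec:minisum}) of the units is least.

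\subsection{Properties of evacuation to one sink}
Let $W_h = w_1 + \cdots + w_h$ with $W_0 = 0$, and let $a_l = W_l - v_l$ and $b_l = v_l - W_{l-1}$. Define
\begin{equation}
t_h(x) =
\begin{cases}
x - W_{h-1} + \max\{ a_l \mid v_h \le v_l < x \} & \text{if } x > v_h,\\
0 & \text{if } x = v_h,\\
W_h - x + \max\{ b_l \mid x < v_l \le v_h \} & \text{if } x < v_h.
\end{cases}
\label{eq:t}
\end{equation}
Also let $\sigma_h(x) = w_h\,(t_h(x) - w_h/2)$ for $x \ne v_h$, and $\sigma_h(v_h) = 0$.
Taking $l = h$ shows that $t_h(x) > w_h$ for $x \ne v_h$.
When $x$ and $v_h$ move apart, the maximum in (\ref{eq:t}) loses no term and the part outside it grows.
This gives the following claim.

\begin{clm}
{\rm (i)} For fixed $h$, neither $t_h(x)$ nor $\sigma_h(x)$ decreases as $x$ moves away from $v_h$ in either direction.\\
{\rm (ii)} For fixed $x$, the value $t_h(x)$ does not decrease as $v_h$ moves away from $x$ in either direction.
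\label{clm:mono}
\end{clm}

\begin{lem}
For a block $[v_i, v_j]$ with sink $x \in [v_i, v_j]$, the least possible maximum cost is $\max_{i \le h \le j} t_h(x)$
and the least possible total cost is $\sum_{h=i}^{j} \sigma_h(x)$.
\label{lem:cost}
\end{lem}
\begin{proof}
The two sides of $x$ are independent and symmetric, so consider the vertices $v_i, \ldots, v_s$ strictly to its left.
Label the units of $v_h$ by the numbers $z \in [W_{h-1}, W_h)$, and for such $z$ put
\[
\varphi(z) = t_h(x) - (z - W_{h-1}) = \max_{h \le l \le s} \{ (x - v_l) + (W_l - z) \}.
\]
Suppose that, in some evacuation, an amount $W_s - z$ has arrived from the left.
For each $l$ with $h \le l \le s$, at least $W_l - z > 0$ of it comes from $v_i, \ldots, v_l$.
That part left $v_l$ at rate at most 1 and then traveled a distance $x - v_l$.
Hence the time is at least $\varphi(z)$.

Conversely, let unit $z$ wait at $v_h$ and then travel without stopping so as to arrive at time $\varphi(z) > x - v_h$.
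For $z < z'$ we have $\varphi(z) - \varphi(z') \ge z' - z$,
so these units pass any common point at least $z' - z$ apart in time, and the capacity is respected.
The amount $W_s - z$ has now arrived by time $\varphi(z)$.
This evacuation thus delivers every amount as early as possible, so it minimizes both costs.
In it, the units of $v_h$ arrive evenly over the period $(t_h(x) - w_h,\, t_h(x)]$, which gives both formulae.
\qed
\end{proof}

In both problems we may allow solutions with fewer than $k$ blocks.
Indeed, in $O(n)$ time we can cut the blocks further and give each piece its point nearest to the old sink.
By Claim~\ref{clm:mono}(i), neither cost increases.

\subsection{Greedy feasibility test}
Call $T \ge 0$ {\it feasible} if some solution has maximum cost at most $T$.
The greedy test starts with $j = 0$ and performs at most $k$ rounds of the following steps.
\begin{enumerate}
\item Set $i = j + 1$, and let $x$ be the largest point of $[v_i, v_n]$ with $t_i(x) \le T$.
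\item Let $j$ be the largest index such that $v_j \le x$ or $t_j(x) \le T$.
Form the block $[v_i, v_j]$ with sink $\min\{x, v_j\}$. If $j = n$, stop and accept.
\end{enumerate}
It rejects if no round accepts.
The point $x$ exists because $t_i(v_i) = 0$ and $t_i$ is left-continuous on $(v_i, v_n]$.

\begin{lem}
The greedy test accepts $T \ge 0$ if and only if $T$ is feasible, and in that case its blocks have maximum cost at most $T$.
\label{lem:greedy}
\end{lem}
\begin{proof}
In each round, Claim~\ref{clm:mono}(ii) gives $t_h(x) \le T$ for all $i \le h \le j$.
By Claim~\ref{clm:mono}(i), the same holds with $\min\{x, v_j\}$ in place of $x$.
So an accepted $T$ is feasible.

Now take a solution of maximum cost at most $T$, with dividers $d_p$ and sinks $x_p$.
Since $d_k = n$, it suffices to show that $j \ge d_p$ at the end of round $p$.
By induction, $i > d_{p-1}$ in this round.
If $i > d_p$, we are done as $j \ge i$.
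Otherwise $v_i$ is served by $x_p$, so $t_i(x_p) \le T$ and hence $x_p \le x$.
Then either $v_{d_p} \le x$, or $t_{d_p}(x) \le t_{d_p}(x_p) \le T$ by Claim~\ref{clm:mono}(i).
In both cases $j \ge d_p$.
\qed
\end{proof}

\subsection{How to run the test in $O(\sqrt{kn})$ time}

\begin{lem}
After $O(n)$ time preprocessing, a deterministic procedure ${\sf TEST}(T)$ finds the verdict of the greedy test in $O(\sqrt{kn})$ time.
It accesses $T$ only through questions ``$T < \theta$?'', where $\theta$ is computed from the network and the earlier answers.
\label{lem:test}
\end{lem}
\begin{proof}
Consider a round starting at $i$, and let $\alpha_s = \max\{a_i, \ldots, a_s\} - W_{i-1}$.
By (\ref{eq:t}), $t_i(y) = y + \alpha_s$ for $y \in (v_s, v_{s+1}]$.
We first find the least $s$ with $i \le s < n$ and
\begin{equation}
T < v_{s+1} + \alpha_s.
\label{eq:left}
\end{equation}
If there is none, then $x = v_n$ and we accept.
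Otherwise $x = \max\{v_s, T - \alpha_s\} < v_{s+1}$; we do not need to evaluate this point.
For $h > s$ we have $t_h(x) = \beta_h - x$, where $\beta_h = W_h + \max\{b_{s+1}, \ldots, b_h\}$.
Thus $t_h(x) > T$ is equivalent to
\begin{equation}
T < \min\{ \beta_h - v_s,\ (\alpha_s + \beta_h)/2 \}.
\label{eq:right}
\end{equation}
We next find the least $h$ with $s < h \le n$ satisfying (\ref{eq:right}).
If there is none, we accept. Otherwise $j = h - 1$ by Claim~\ref{clm:mono}(ii), and the next round starts at $h$.

In each of these two searches, the right-hand side is nondecreasing in the index being sought,
and it is obtained in $O(1)$ time from a running maximum of $(a_l)$ or $(b_l)$.
In the preprocessing, we compute all $W_l$, $a_l$ and $b_l$,
cut $1, \ldots, n$ into buckets of $g = \lceil \sqrt{n/k}\, \rceil$ consecutive indices (the last may be shorter),
and store the largest $a_l$ and the largest $b_l$ of each bucket.
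A search moves one index at a time to the end of its first bucket.
It then skips each following bucket, using the stored maximum,
as long as the last index of that bucket is in range and fails the inequality.
Finally, it moves one index at a time through the bucket it could not skip.

A search that advances $m$ positions therefore takes $O(g + m/g)$ time.
There are at most $2k$ searches, and each starts at or just after the end of the previous one,
so together they advance at most $n$ positions.
As $k \le n$, the total time is $O(kg + n/g) = O(\sqrt{kn})$.
\qed
\end{proof}

\subsection{Algorithm and time complexity}
Some value is feasible, and every value above a feasible one is feasible.
We find the least feasible value $T^*$ by parametric search.
If ${\sf TEST}(0)$ accepts, then $T^* = 0$.
Otherwise, set $L = 0$ and $U = \infty$, and simulate ${\sf TEST}$ once without fixing $T$,
handling each question ``$T < \theta$?'' as follows.
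\begin{enumerate}
\item If $L < \theta < U$, call ${\sf TEST}(\theta)$. Set $U = \theta$ if it accepts and $L = \theta$ if it rejects.
\item Now $\theta \ge U$ or $\theta \le L$. Answer yes in the first case and no in the second.
\end{enumerate}
At all times $L < U$, the value $L$ is infeasible, $U$ is feasible or infinite,
and the answers given so far are correct for every $T \in [L, U)$.
In particular, the simulation is always an initial part of the run of ${\sf TEST}(L)$ for the current $L$,
so it ends within $O(\sqrt{kn})$ steps.
When it ends, every $T \in [L, U)$ has the same run as $L$ and is therefore infeasible.
Hence $U$ is finite and $T^* = U$.

We have made $O(\sqrt{kn})$ calls to ${\sf TEST}$, each taking $O(\sqrt{kn})$ time.
One more run with $T = T^*$, now evaluating the points $x$, yields an optimal solution by Lemma~\ref{lem:greedy}.

\begin{thm}
For a dynamic path network with $n$ vertices and uniform capacity, and any $1 \le k \le n$,
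an optimal solution of the minimax $k$-sink location problem can be found in $O(kn)$ time.
\label{thm:minimax}
\end{thm}

\section{Minisum $k$-sink location problem}
\label{sec:minisum}
We keep the model of Section~\ref{sec:minimax}.
By Lemma~\ref{lem:cost}, a vertex $v_h$ served by $x$ contributes $\sigma_h(x)$ to the total cost, wherever the dividers are.

\subsection{Recursive formulation}
The following fact was noted in~\cite{hgk14}.

\begin{clm}
In every block, the total cost is minimized by a sink at a vertex.
\label{clm:vertex}
\end{clm}
\begin{proof}
By (\ref{eq:t}), each $\sigma_h$ is affine in the interior of an edge.
At the endpoint farther from $v_h$, its value equals its limit from the interior.
At the other endpoint, its value is at most that limit by Claim~\ref{clm:mono}(i).
So for a sum of such functions, one of the two endpoints is at least as good as every interior point.
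\qed
\end{proof}

For $0 \le j \le n$ and $1 \le s \le n$, let $S(j, s) = \sum_{h=1}^{j} \sigma_h(v_s)$.
For fixed $s$, scanning outward from $v_s$ with a running maximum gives all $t_h(v_s)$ in $O(n)$ time.
Hence the whole table $S$ takes $O(n^2)$ time.
A block $[v_i, v_j]$ with sink $v_s$ costs $S(j, s) - S(i-1, s)$.

Let $F_p(j)$ be the least total cost of serving $v_1, \ldots, v_j$ with at most $p$ blocks,
where $F_p(0) = 0$, and $F_0(j) = \infty$ for $j \ge 1$.
Choosing the last block and its sink, we get
\[
F_p(j) = \min_{1 \le i \le s \le j} \{ F_{p-1}(i-1) - S(i-1, s) + S(j, s) \}
\]
for $p, j \ge 1$. We minimize first over $i$ and then over $s$. That is, for $1 \le r \le n$,
\begin{align}
G_p(r) &= \min_{1 \le u \le r} \{ F_{p-1}(u-1) - S(u-1, r) \}, \label{eq:G}\\
F_p(r) &= \min_{1 \le u \le r} \{ G_p(u) + S(r, u) \}. \label{eq:F}
\end{align}
Here $G_1(r) = 0$ for all $r$, and all terms occurring after $G_1$ are finite.

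\subsection{Key property of the recursion}

\begin{lem}
In (\ref{eq:G}) with $p \ge 2$ and in (\ref{eq:F}) with $p \ge 1$, the smallest minimizer $u = \mu(r)$ is nondecreasing in $r$.
\label{lem:argmin}
\end{lem}
\begin{proof}
For $u < u' \le r < n$, let $\Delta(r)$ be the term for $u'$ minus the term for $u$.
In (\ref{eq:G}) and (\ref{eq:F}), respectively, $\Delta(r+1) - \Delta(r)$ equals
\[
\sum_{h=u}^{u'-1} \bigl( \sigma_h(v_r) - \sigma_h(v_{r+1}) \bigr)
\qquad\text{and}\qquad
\sigma_{r+1}(v_{u'}) - \sigma_{r+1}(v_u).
\]
Both are at most 0 by Claim~\ref{clm:mono}(i).
Taking $u' = \mu(r)$, we get $\Delta(r+1) \le \Delta(r) < 0$ for every $u < \mu(r)$, so no such $u$ is a minimizer for $r + 1$.
\qed
\end{proof}

\subsection{Algorithm and time complexity}
We compute the arrays $F_1, G_2, F_2, \ldots, G_k, F_k$ in turn,
each by the standard divide and conquer for monotone minimizers (see, e.g.,~\cite{akmsw87}).
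Given a range of values of $r$ and a range of candidates $u$, both initially $1, \ldots, n$,
find $\mu(r)$ for the middle $r$ by trying every candidate $u \le r$.
Then recurse on the smaller values of $r$ with the candidates up to $\mu(r)$,
and on the larger values with the candidates from $\mu(r)$ on.
This is correct by Lemma~\ref{lem:argmin}.
The recursion has $O(\log n)$ levels, and the candidate ranges on one level share only endpoints,
so each array takes $O(n\log n)$ time.
Following the stored minimizers back from $F_k(n)$ yields an optimal solution.

Including the table $S$, the algorithm takes $O(n^2 + kn\log n)$ time and $O(n^2)$ space.
Since $k \le n$ and $\log n \le n$, the time is $O(n^2 \cdot \min\{k, \log n\})$. Finally,
\[
\min\{k, \log n\} = 2^{\min\{\log k,\ \log\log n\}} \le 2^{\sqrt{\log k \log\log n}}.
\]

\begin{thm}
For a dynamic path network with $n$ vertices and uniform capacity, and any $1 \le k \le n$,
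an optimal solution of the minisum $k$-sink location problem can be found in $O(n^2 + kn\log n)$ time,
and hence in $O(n^2 \cdot \min\{k, 2^{\sqrt{\log k\log\log n}}\})$ time.
\label{thm:minisum}
\end{thm}

\section{Conclusion}
We have reproved both time bounds of~\cite{hgk14} for paths with uniform capacity in the continuous model.
Once the costs are written vertex by vertex, the minimax bound follows by squaring an $O(\sqrt{kn})$ time scan,
and the minisum bound follows from a table and divide and conquer.

Uniform capacity is what reduces (\ref{eq:t}) to range maxima of two fixed sequences.
We do not know whether the faster bounds of~\cite{bghkk16,hktw20}, or their counterparts for general capacities, admit equally short proofs.

\end{document}
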